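# Efficiency limits for averages that respect sub-averages or multiply likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical alternative to PDG scale factors is efficient for large data sets. However, its average of two merged sets need not lie between the two sub-averages, and it does not combine data by multiplying likelihoods of the mean alone. We determine, up to constant factors, the cost of restoring either property. The setting is the Gaussian hierarchical model with quoted errors spanning a factor $R$, and the cost is the worst-case asymptotic variance relative to the hierarchical average. Among all rules that commute with shifts and reflections and stay between sub-averages, the least cost is of order $R^{1/2}$, attained by a weighted median. Among rules that maximize a product of fixed, symmetric and mildly regular likelihoods, it is of order $R^{1/4}$. It rises to $R^{1/4}\sqrt{\ln R}$ if the log-likelihood is homogeneous in the residual and the quoted error.

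## 1 Introduction

World averages are usually assembled in stages, with measurements of one type combined first and then confronted with the rest. The Particle Data Group (PDG) [1] weights measurements $y_i\pm\sigma_i$ by $\sigma_i^{-2}$ and responds to discrepancies by enlarging the final error. Erler and Ferro-Hernández [2] proposed to use a hierarchical model instead. In it the $y_i$ are independent Gaussians with mean $\mu$ and variances $\sigma_i^2+\tau^2$, and the hyper-parameter $\tau$ is inferred from the data.

The weights then adapt to the observed scatter, but two properties of the ordinary weighted mean are lost. The first is *internality*. If $T$ denotes the central value and $A\cup B$ the merger of two data sets, it reads

$$
\min\{T(A),T(B)\}\le T(A\cup B)\le\max\{T(A),T(B)\}. \tag{1}
$$

Without it, two groups of experiments can each lie above a prediction while their combination lies below it.

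The second is that each experiment contributes a fixed likelihood of $\mu$, and these are simply multiplied, as advocated by D'Agostini [3]. Section 6 of Ref. [2] notes that the hierarchical model must carry along a function of both $\mu$ and $\tau$.

In this paper we ask how far the hierarchical average can be improved in these two respects. Choose units such that $1\le\sigma_i\le R$. Let $K$ be the worst-case factor by which the variance of a rule exceeds that of the hierarchical average, for large data sets drawn from the hierarchical model. We prove the following, with $C$ a universal constant.

1. Every rule that obeys Eq. (1) and commutes with shifts and reflections has $K\ge\sqrt R/6.5$. The median with weights $\sigma_i^{-1/2}$ is such a rule, and has $K\le\frac\pi8(\sqrt R+3)$.
2. Every rule that maximizes a product of fixed symmetric likelihoods, subject to the regularity conditions of Section 2.2, has $K\ge R^{1/4}/3$. An explicit likelihood achieves $K\le CR^{1/4}$.
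3. If in addition the log-likelihood is homogeneous in $y-\mu$ and $\sigma$, and $R\ge e^2$, then $K\ge\frac14R^{1/4}\sqrt{\ln R}$. This too is attained up to a universal constant.

For comparison, the best fixed weights cost about $R/4$ and the PDG weights about $R^2/4$. These two values follow from the Kantorovich inequality, which was used for inexact weights by Tukey [4].

Several other lines of work are related. The criterion of worst-case asymptotic variance goes back to Huber [5]. Rukhin [6] studied minimax estimation in the hierarchical model for a given list of errors, without either constraint. Barczy and Páles [7] proved that internal rules solve estimating equations, provided a single observation has a vanishing effect on a much repeated sample. They do not study efficiency. The separation argument opening Section 2.3 is a finite version of theirs, and the idea also appears in Young's work on voting [8]. We are not aware of earlier efficiency bounds in this model for all internal rules or for all products of likelihoods.

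Section 2 reduces both classes to a common inequality. Section 3 derives the lower bounds, and Section 4 constructs rules that match them.

## 2 Averaging rules

### 2.1 The hierarchical benchmark

A data set is a finite non-empty multiset of pairs $(y,\sigma)$ with $1\le\sigma\le R$, where $R>1$. Unions keep multiplicities. A rule $T$ assigns a real number to each data set, and may depend on $R$. We write $Z$ for a standard Gaussian and $\phi_v$ for the centered Gaussian density of variance $v$.

For a list of errors $D=(\sigma_1,\dots,\sigma_N)$, put

$$
v_i=\sigma_i^2+\tau^2,\qquad \frac1V=\sum_{i=1}^N\frac1{v_i}.
$$

Let $T_n$ be the result of applying $T$ to $n$ independent repetitions of these $N$ experiments. If $\tau$ were known, the optimal variance would be $V/n$. We define the cost of $T$ as

$$
K=\sup_{D,\tau,\mu}\ \lim_{M\to\infty}\ \limsup_{n\to\infty}\ E\min\left\{\frac{n(T_n-\mu)^2}{V},\,M\right\}. \tag{2}
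$$

For an asymptotically Gaussian rule this is the worst-case ratio of variances. The truncation at $M$ only strengthens the lower bounds. If $K<\infty$, then $\sqrt n\,(T_n-\mu)$ is bounded in probability. In the derivations we set $\mu=0$.

The hierarchical posterior mean has $K=1$, for the standard reason that the posterior of $\tau$ concentrates at the true value, so that the weights converge to the optimal ones.

It does not obey Eq. (1). Use the prior of Ref. [2] with $\alpha>2$, and let $A=\{(y_1,1),(y_2,R)\}$ with $y_1>y_2$. For every $\tau$ the weighted mean exceeds the midpoint, so we can choose the origin such that $y_1+y_2<0<T(A)$. The set $B=\{(d,1),(-d,1)\}$ has $T(B)=0$. For $A\cup B$, the weighted mean at fixed $\tau$ is bounded and independent of $d$, while the posterior of $\tau$ escapes to infinity as $d\to\infty$. Hence $T(A\cup B)\to(y_1+y_2)/4<0$.

### 2.2 Product rules

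A *product rule* is a measurable choice of a global maximizer over $\mu$ of

$$
\prod_i e^{-\rho(y_i-\mu,\,\sigma_i)}.
$$

We require $\rho(x,\sigma)$, for each $\sigma$, to be even, non-constant and locally Lipschitz in $x$, with score $\psi=\partial_x\rho$ bounded by a polynomial. The function $\rho$ may depend on $R$, but not on which other experiments enter the average.

For a centered Gaussian $x$ of variance $v=\sigma^2+\tau^2$, define

$$
G_\sigma(\tau)=E[x\,\psi(x,\sigma)],\qquad H_\sigma(\tau)=v\,E[\psi(x,\sigma)^2],
$$

so that $H\ge G^2$. Let $\langle\cdot\rangle$ denote the average over $D$ with weights $V/v_i$, and put

$$
a=\sum_i\frac{G_{\sigma_i}}{v_i}=\frac{\langle G\rangle}V,\qquad b=\sum_i\frac{H_{\sigma_i}}{v_i}=\frac{\langle H\rangle}V .
$$

We use Lemma 19.31 of Ref. [9]. It applies to a criterion that is almost surely differentiable at the true parameter and is Lipschitz near it, with a square-integrable constant. It states that the centered sum of such criteria equals its linearization up to $o_P(1)$, at any random displacement of order $n^{-1/2}$.

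We treat one repetition of $D$ as one observation. The expected criterion is smooth and even, with second derivative $a$ at zero. Thus, for any sequence $t_n$ bounded in probability,

$$
\sum_i\left[\rho\!\left(y_i-\tfrac{t_n}{\sqrt n},\sigma_i\right)-\rho(y_i,\sigma_i)\right]=-t_nW_n+\tfrac12at_n^2+o_P(1).
$$

Here $W_n=n^{-1/2}\sum_i\psi(y_i,\sigma_i)$ tends to a centered Gaussian of variance $b>0$.

If $K<\infty$, we may compare the minimizer $t_n=\sqrt n\,T_n$ with $t_n\pm\delta$. This gives $|at_n-W_n|\le a\delta/2+o_P(1)$ for every $\delta>0$. It follows that $a>0$ and that $t_n$ is asymptotically Gaussian with variance $b/a^2$. Single-entry lists show that every $G_\sigma$ is positive. Thus,

> **Result 1.** A product rule of finite cost $K$ has $G_\sigma>0$ and, for every list and every $\tau$,
> $$\langle H\rangle\le K\langle G\rangle^2. \tag{3}$$

### 2.3 Internal rules

We call $T$ an *internal rule* if it obeys Eq. (1) and commutes with the maps $y\mapsto\pm y+\text{const}$. No score, continuity or limiting distribution is assumed. We show that Eq. (3) nevertheless holds for suitable monotone scores.

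**Scores on finite sets.** Let $X$ be a finite set of pairs $(x,\sigma)$, closed under $x\mapsto-x$, and let $m\ge2$. Identify a data set $A$ with entries in $X$ with its vector of multiplicities, and write $\bar A$ for its mirror image. Consider the finitely many such $A$ with at most $m$ entries and $T(A)>0$.

Suppose zero were a convex combination of the vectors $A-\bar A$. The coefficients could be taken rational, so some union $B$ of these sets, with repetitions, would satisfy $B=\bar B$. Reflection gives $T(B)=0$, whereas Eq. (1) gives $T(B)>0$.

Hence some function $f$ on $X$ has a positive scalar product with every $A-\bar A$. The odd function $\psi(x,\sigma)=f(x,\sigma)-f(-x,\sigma)$ then satisfies

$$
T(A)>0\ \Rightarrow\ \sum_A\psi>0,\qquad T(A)<0\ \Rightarrow\ \sum_A\psi<0, \tag{4}
$$

for all data sets in $X$ with at most $m$ entries. If $x<x'$, symmetry gives $T\{(x',\sigma),(-x,\sigma)\}=(x'-x)/2>0$. So $\psi$ is strictly increasing in $x$.

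It follows that $T$ is non-decreasing in each $y_i$. Otherwise, after a shift, there would be sets $A\le A'$, entry by entry, with $T(A)>0>T(A')$. This contradicts Eq. (4) for an $X$ containing both. Since $T$ commutes with shifts, moving all values by at most $\delta$ therefore moves $T$ by at most $\delta$. In particular, $T$ is measurable.

**A limiting score.** Assume now that $K<\infty$, and restrict to $\sigma\in\{1,R\}$. Apply Eq. (4) with $m=n^2$ to the grid of spacing $1/n$ in $[-n,n]$. Extend the resulting score $\psi_n$ to the real line by rounding its argument towards zero onto the grid. For data sets with at most $n^2$ values, all in $[-n,n]$,

$$
T(A)>1/n\ \Rightarrow\ \sum_A\psi_n>0. \tag{5}
$$

Put $w_\sigma^2=\sigma^2+R^2/4$ and $u_n^2=\frac32\ln n$, and write $z=x/w_\sigma$. Rescale $\psi_n$ so that

$$
\max_\sigma\ \sup_{0\le z\le u_n}e^{-z^2/3}\,\psi_n(w_\sigma z,\sigma)=1 .
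$$

Choose $\sigma_*$ and $z_n\in[0,u_n]$ at which this expression is at least $1/2$. By Helly's selection theorem we may pass to a subsequence along which $\sigma_*$ is constant, $z_n$ converges in $[0,\infty]$, and $\psi_n\to\psi$ pointwise. The limit is odd and non-decreasing, with $|\psi|\le e^{z^2/3}$.

Fix a list of errors $1$ and $R$, and $\tau\le R/2$. Define $G,H,a,b$ from $\psi$ as before. Since $v\le w_\sigma^2$, both $G$ and $a$ are finite and non-negative.

**Response to a shift.** Fix $t>0$. Let $x_i$ be the $nN$ observations for mean zero, and $x_i'$ those for mean $t/\sqrt n$. Couple each pair maximally, independently of the others. The mean value theorem gives

$$
|\phi_v(x-t/\sqrt n)-\phi_v(x)|=O\!\left(n^{-1/2}e^{-2z^2/5}\right)
$$

uniformly in $x$. Hence, for any function $f\ge0$,

$$
E\big[f(x_i)+f(x_i');\,x_i\ne x_i'\big]\le \frac{\text{const}}{\sqrt n}\int f(w_{\sigma_i}z)\,e^{-2z^2/5}\,dz. \tag{6}
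$$

Let $S_n=n^{-1/2}\sum_i\psi_n(x_i,\sigma_i)$, and define $S_n'$ likewise from the $x_i'$. For a fixed $z_0$, split $\psi_n$ into three parts and apply Eq. (6) to each.

- The outer part, $|z|>u_n$, contributes nothing to $S_n'-S_n$, except with probability $O(n^{1/2}e^{-2u_n^2/5})=O(n^{-1/10})$.
- The middle part, $z_0<|z|\le u_n$, contributes an expected absolute value $O\big(\int_{z_0}^\infty e^{-z^2/15}dz\big)$, uniformly in $n$.
- The inner part, $|z|\le z_0$, is uniformly bounded, so its contribution has variance $O(n^{-1/2})$. By dominated convergence its mean tends to $t\sum_{i=1}^NE[x_i\psi;\,|z|\le z_0]/v_i$.

Letting $z_0\to\infty$, we find $S_n'-S_n\to ta$ in probability.

The rule applied to the $x_i'$ is distributed as $T_n+t/\sqrt n$. So Eq. (5) gives

$$
P(S_n'\le0)\le P\big(\sqrt n\,T_n\le-t+n^{-1/2}\big)+o(1).
$$

Given $t_0>0$ and $s>at_0$, choose $t>t_0$ with $at<s$. Since $S_n$ and $T_n$ are symmetrically distributed, we obtain

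$$
P\big(\sqrt n\,|T_n|>t_0\big)\ge P(|S_n|\ge s)-o(1). \tag{7}
$$

**The limit is not zero.** Suppose that $z_n\to\infty$, and take $D=(\sigma_*)$ and $\tau=R/2$. The number of observations with $|z|\ge z_n$ is binomial, with mean at least $nP(|Z|\ge u_n)\to\infty$. By monotonicity of $\psi_n$, with probability tending to one,

$$
Q_n\equiv\frac1n\sum_i\psi_n(x_i,\sigma_*)^2\ \ge\ \tfrac18\,e^{2z_n^2/3}\,P(|Z|\ge z_n)\ \longrightarrow\ \infty .
$$

Conditionally on the $|x_i|$, the sum $S_n$ has independent random signs, variance $Q_n$, and fourth moment at most $3Q_n^2$. By the Paley–Zygmund inequality, $S_n^2\ge Q_n/4$ with probability at least $3/16$. Equation (7) then yields $\liminf P(\sqrt n|T_n|>t_0)\ge3/16$ for every $t_0$, contradicting $K<\infty$.

So $z_n$ is bounded, and $\psi(x,\sigma_*)\ge1/2$ for all large $x$.

**The variance.** Return to a general list of errors $1$ and $R$, with $\tau\le R/2$. Let $b_0=\sum_{i=1}^NE[\psi^2;\,|z|\le z_0]$, and suppose $b_0>0$, which implies $a>0$.

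Conditionally on the $|x_i|$, the inner part of $S_n$ is independent of the rest. Its terms are $O(n^{-1/2})$, and its conditional variance tends to $b_0$ in probability. By the Berry–Esseen theorem, its conditional distribution function approaches that of $\sqrt{b_0}\,Z$ uniformly. A Gaussian gives most mass to an interval of given length when the interval is centered, so

$$
\limsup P(|S_n|<s)\le P\big(\sqrt{b_0}\,|Z|<s\big).
$$

Letting $s\downarrow at_0$ in Eq. (7), we get

$$
\liminf P\big(\sqrt n\,|T_n|>t_0\big)\ge P\big(\sqrt{b_0}\,|Z|>at_0\big).
$$

Integrating these tails with Fatou's lemma and comparing with Eq. (2) gives $b_0\le KVa^2$. This is trivial if $b_0=0$. Finally, let $z_0\to\infty$. Thus,

> **Result 2.** For an internal rule of finite cost $K$ there are odd non-decreasing scores $\psi(\cdot,1)$ and $\psi(\cdot,R)$, not both zero, with finite $G$ and $H$, such that Eq. (3) holds for all lists of errors $1$ and $R$ and all $\tau\le R/2$.

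## 3 Experiments with errors of two sizes

### 3.1 A common slope

Take scores as in Result 1 or 2, and fix a value of $\tau$ at which Eq. (3) holds. As the numbers of precise and imprecise experiments vary, the points $(\langle G\rangle,\langle H\rangle)$ are dense in the segment from $(G_1,H_1)$ to $(G_R,H_R)$.

This segment therefore misses the open convex region $H>KG^2$. A line separating them cannot be vertical, and can be raised until it is tangent to the parabola. So there is a number $\Lambda=\Lambda(\tau)$ with

$$
H_\sigma\le2\Lambda G_\sigma-\Lambda^2/K\qquad(\sigma=1,R). \tag{8}
$$

We have $\Lambda>0$, since $G_\sigma\ge0$ and some $H_\sigma>0$. Completing the square,

$$
v\,E\left(\psi-\frac{\Lambda x}v\right)^2\le\epsilon^2\Lambda^2,\qquad\epsilon^2\equiv1-\frac1K. \tag{9}
$$

In particular $K\ge1$. Both scores must approximate the optimal score $x/v$, with the same factor $\Lambda$. The Cauchy–Schwarz and triangle inequalities give

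$$
G_\sigma\ge(1-\epsilon)\Lambda,\qquad \sqrt{H_\sigma}\le(1+\epsilon)\Lambda. \tag{10}
$$

### 3.2 Two values of the hyper-parameter

We next change measure, as in the constrained risk inequality of Brown and Low [10]. For $0<\lambda<2$, a Gaussian integral gives

$$
\frac1v\int x^2\,\frac{\phi_{\lambda v}(x)^2}{\phi_v(x)}\,dx=c(\lambda)^2,\qquad c(\lambda)\equiv\frac{\lambda^{1/4}}{(2-\lambda)^{3/4}} .
$$

Suppose $\sigma^2+\tau'^2=\lambda(\sigma^2+\tau^2)$. Write $\psi$ as $\Lambda(\tau)x/v$ plus a remainder, and apply Cauchy–Schwarz and Eq. (9) to the remainder. This yields

$$
G_\sigma(\tau')\le[\lambda+\epsilon\,c(\lambda)]\,\Lambda(\tau).
$$

We use this for the imprecise experiments going from $\tau=0$ to $R/2$, and for the precise ones in the opposite direction. With $\lambda=(1+R^2/4)^{-1}$ and Eq. (10),

$$
\begin{aligned}
(1-\epsilon)\Lambda(R/2)&\le G_R(R/2)\le\left[\tfrac54+\epsilon\,c(\tfrac54)\right]\Lambda(0),\\
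(1-\epsilon)\Lambda(0)&\le G_1(0)\le[\lambda+\epsilon\,c(\lambda)]\,\Lambda(R/2).
\end{aligned}
$$

Multiplying eliminates $\Lambda$,

$$
(1-\epsilon)^2\le\left[\tfrac54+\epsilon\,c(\tfrac54)\right][\lambda+\epsilon\,c(\lambda)]. \tag{11}
$$

For $\epsilon=0$ this would require $R\le1$. Hence $K$ is bounded away from one for every $R>1$.

For an explicit bound, note that $1-\epsilon\ge1/(2K)$ and that the first bracket is below $2.57$. For $R\ge81$ the second bracket is below $0.85/\sqrt R$, so $K^2\ge\sqrt R/9$. For $R<81$ the same bound follows from $K\ge1$.

If the scores are non-decreasing, we have in addition

$$
G_1(0)^2\le E\,\psi(Z,1)^2\le E\,\psi(Z/\sqrt\lambda,1)^2=\lambda H_1(R/2)\le\lambda(1+\epsilon)^2\Lambda(R/2)^2 .
$$

The same multiplication now gives

$$
(1-\epsilon)^2\le\left[\tfrac54+\epsilon\,c(\tfrac54)\right](1+\epsilon)\sqrt\lambda . \tag{12}
$$

Since $(1+\epsilon)\sqrt\lambda\le4/R$, this implies $K^2\ge R/42$. Thus,

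> **Result 3.** Every product rule has $K\ge R^{1/4}/3$, and every internal rule has $K\ge\sqrt R/6.5$. For $R>1$, no rule in either class has $K=1$.

### 3.3 Homogeneous likelihoods

Call a product rule *homogeneous* if $\rho(x,\sigma)=\sigma^p\rho_0(x/\sigma)$, where $p$ and $\rho_0$ may depend on $R$. Such a rule does not refer to a unit of measurement.

With $f=\rho_0'$ and $s=\sqrt v/\sigma$, we have $G_\sigma=\sigma^pg(s)$ and $H_\sigma=\sigma^{2p}h(s)$, where

$$
g(s)=s\,E[Zf(sZ)],\qquad h(s)=s\int f(x)^2\phi_1(x/s)\,dx .
$$

Assume $K<\infty$, and let $\eta(u)$ be the value of $g^2/h$ at $s=e^u$. Single-entry lists in Eq. (3) show that $1/K\le\eta\le1$ for $u\ge0$. Differentiating under the integral and using Cauchy–Schwarz,

$$
s\,h'(s)=h(s)+s^2E[Z^2f(sZ)^2]\ge h(s)+g(s)^2,
$$

or equivalently

$$
\frac{d\ln h}{du}\ge1+\eta(u). \tag{13}
$$

Equation (8) implies $H_\sigma\le2\Lambda G_\sigma$ and $\Lambda\le2KG_{\sigma'}$. Hence $H_\sigma\le4KG_\sigma G_{\sigma'}$ for $\sigma,\sigma'\in\{1,R\}$. At $\tau=0$, together with $H_R\ge G_R^2$, this gives $R^p\le4K$.

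For general $\tau$, put $e^{u}=\sqrt{1+\tau^2/R^2}$ and $e^{\theta(u)}=\sqrt{1+\tau^2}$. The bound on $H_1$ becomes

$$
h(e^\theta)\le4KR^p\,g(e^\theta)g(e^u)\le(4K)^2g(e^\theta)g(e^u).
$$

Squaring, taking logarithms and using Eq. (13),

$$
4\ln(4K)\ge\int_u^{\theta(u)}[1+\eta(u')]\,du'-\ln\eta(u)-\ln\eta(\theta(u)).
$$

As $u\to\infty$, we have $\theta(u)-u\to L\equiv\ln R$ and $\theta'(u)\to1$. Both $\eta$ and $\ln\eta$ are bounded. Averaging over $0\le u\le U$ therefore gives, as $U\to\infty$,

$$
4\ln(4K)\ge L+\frac1U\int_0^U(L\eta-2\ln\eta)\,du+o(1).
$$

The integrand is at least $2+2\ln(L/2)\ge2\ln L$. Thus,

> **Result 4.** Every homogeneous product rule has $K\ge\frac14R^{1/4}\sqrt{\ln R}$.

## 4 Experiments with arbitrary precisions

We now match these bounds for all lists in $[1,R]$ and all $\tau\ge0$.

Each $\rho$ below is Lipschitz, unbounded and strictly increasing in $|x|$. The expected criterion then has its unique minimum at the true mean, because $P(|x-\mu|>r)>P(|x|>r)$ for $\mu\ne0$ and $r>0$. With probability tending to one, half of the data lie in a fixed interval, which confines the minimizer to a fixed compact set. The uniform law of large numbers on that set gives consistency.

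By Theorem 5.23 of Ref. [9], a consistent minimizer is asymptotically Gaussian with variance $b/a^2$, under the conditions quoted in Section 2.2 and $a>0$. For these rules, therefore,

$$
K=\sup_{D,\tau}\frac{\langle H\rangle}{\langle G\rangle^2}\le\sup_\tau\frac{\max_\sigma(H_\sigma/G_\sigma)}{\min_\sigma G_\sigma}. \tag{14}
$$

We also use the Kantorovich inequality. If $G>0$ varies by a factor of at most $r$, then

$$
\frac{\langle G^2\rangle}{\langle G\rangle^2}\le\kappa(r)\equiv\frac{(1+r)^2}{4r},
$$

with equality for suitable weights on two values of ratio $r$.

### 4.1 The weighted median

Take $\rho=|x|/\sqrt\sigma$. The minimizers form an interval $I_A$, and we let $T(A)$ be its midpoint. This rule commutes with shifts and reflections.

If $I_A$ and $I_B$ intersect, then $I_{A\cup B}=I_A\cap I_B$, whose midpoint lies between the other two midpoints. If they are disjoint, convexity places $I_{A\cup B}$ in the closed gap between them. So Eq. (1) holds.

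Here $G^2=\frac2\pi(\sigma+\tau^2/\sigma)$ and $H=\frac\pi2G^2$. Each term of $G^2$ varies by a factor of at most $R$, so $G$ varies by at most $\sqrt R$. Thus,

> **Result 5.** The median with weights $\sigma_i^{-1/2}$ is an internal rule with $K\le\frac\pi2\kappa(\sqrt R)\le\frac\pi8(\sqrt R+3)$.

For large $R$, no internal rule improves on its worst-case variance by more than a factor of $2.6$.

### 4.2 Stretched-exponential likelihoods

Write $w=\sqrt{\sigma^2+\tau^2}$, and let $\lesssim$ hide universal constants. Our building block is $(\sigma^2+x^2)^{q/2}$ with $\frac14\le q\le1$. Since $\sigma\le w$, it has

$$
G\ge q\,w^q\,E\frac{Z^2}{1+Z^2}\gtrsim w^q .
$$

Its score obeys $|\psi|\le\max(\sigma,|x|)^{q-1}$. Separating $|x|>w$ from $|x|\le w$ and bounding the Gaussian density on the latter range,

$$
H\le w^{2q}+w\int_0^w\max(\sigma,x)^{2q-2}dx .
$$

Consequently,

$$
H\lesssim
\begin{cases}
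w\,\sigma^{-1/2}, & q=\frac14,\\[2pt]
w^{2q}\left(1+\min\left\{\ln\frac w\sigma,\ \frac1{2q-1}\right\}\right), & q>\frac12 .
\end{cases} \tag{15}
$$

**The general case.** Combine two blocks,

$$
\rho(x,\sigma)=(\sigma^2+x^2)^{1/8}+\beta\,(\sigma^2+x^2)^{3/8},\qquad\beta=(R\sigma)^{-1/4}. \tag{16}
$$

With $\omega=\sqrt{1+\tau^2}$, every $\sigma\in[1,R]$ satisfies

$$
G\gtrsim w^{1/4}+\beta w^{3/4}\ge\Gamma\equiv\omega^{1/4}+R^{-1/2}\omega^{3/4}.
$$

By Eq. (15),

$$
\frac HG\lesssim\frac{w\sigma^{-1/2}+\beta^2w^{3/2}}{\beta w^{3/4}}=R^{1/4}\left(\frac w\sigma\right)^{1/4}+\beta w^{3/4}.
$$

The first term is at most $R^{1/4}\Gamma$, because $w/\sigma\le\omega$. For the second,

$$
\beta w^{3/4}\le\beta(\sigma^{3/4}+\tau^{3/4})\le R^{1/4}+R^{-1/4}\omega^{3/4}\le R^{1/4}\Gamma .
$$

Equation (14) now gives $K\lesssim R^{1/4}$.

**The homogeneous case.** Let $L=\ln R\ge2$, and take

$$
\rho(x,\sigma)=\sigma^p\left(1+\frac{x^2}{\sigma^2}\right)^{q/2},\qquad p=\frac14+\frac{\ln L}{2L},\quad q=\frac12+\frac1L . \tag{17}
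$$

Then $0<p<q\le1$. Put $\gamma(\sigma)=\sigma^p\max(1,\tau/\sigma)^q$. The estimates above give $G\gtrsim\gamma$, with $H\lesssim\gamma^2$ for $\sigma\ge\tau$ and $H\lesssim L\gamma^2$ for $\sigma<\tau$.

The function $\gamma$ is smallest at the point of $[1,R]$ nearest to $\tau$. It exceeds this minimum by a factor of at most $R^p$ for $\sigma\ge\tau$, and at most $R^{q-p}$ for $\sigma<\tau$. Hence

$$
K\lesssim\max\{R^p,\,LR^{q-p}\}=e\,R^{1/4}\sqrt L .
$$

Thus,

> **Result 6.** The product rule (16) has $K\le CR^{1/4}$. For $R\ge e^2$, the homogeneous rule (17) has $K\le CR^{1/4}\sqrt{\ln R}$. Here $C$ is universal.

## 5 Numerical comparison

A mean with fixed positive weights $k(\sigma)$ has $G=k(\sigma)v$ and $H=G^2$. For the PDG weights, $G$ varies by a factor approaching $R^2$ at large $\tau$, so $K=\kappa(R^2)$.

For any such weights, $G_R/G_1$ changes by a factor $R^2$ between $\tau=0$ and $\tau\to\infty$, so $K\ge\kappa(R)$. The weights $1/\sigma$ attain this value.

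The table compares these costs with Result 5 and with the bounds obtained by solving Eqs. (11) and (12) for $\epsilon$. Internal rules obey both equations.

| | $R=10$ | $R=100$ | $R=1000$ |
|---|---|---|---|
| Hierarchical average | $1$ | $1$ | $1$ |
| Any product rule | $\ge1.26$ | $\ge1.75$ | $\ge2.57$ |
| Any internal rule | $\ge1.26$ | $\ge2.10$ | $\ge5.4$ |
| Median, weights $\sigma^{-1/2}$ | $\le2.2$ | $\le4.8$ | $\le13.3$ |
| Mean, weights $\sigma^{-1}$ | $3.0$ | $25.5$ | $250.5$ |
| Mean, weights $\sigma^{-2}$ (PDG) | $25.5$ | $2.5\times10^3$ | $2.5\times10^5$ |

At moderate $R$ the unavoidable loss is modest, and far smaller than the worst-case loss of the PDG central value.

## 6 Relations to other models

Several proposals assign an independent uncertainty to each quoted error [11–13], which leads to likelihoods with power-law tails. Consider any product rule for which $x\psi(x,1)$ is bounded, such as a Student-$t$ likelihood. Then $G_1$ is bounded in $\tau$, while Eq. (13), applied at $\sigma=1$, gives

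$$
H_1(\tau)\ge\sqrt{1+\tau^2}\,H_1(0).
$$

The variance ratio thus grows at least linearly in $\tau$, even for equal errors, and $K=\infty$. These likelihoods are designed to tolerate isolated outliers, which our criterion does not reward.

It matters that the likelihoods are fixed before the other experiments are known. Suppose instead that the list is given, with $N_j$ errors in $[2^j,2^{j+1})$, and use a median with weights $N_j^{-1/2}$. Then $b\le1+\log_2R$. The Kantorovich inequality within each group, with $\kappa(2)=9/8$, gives $a^2\ge\frac{16}{9\pi V}$. The variance ratio is therefore at most $\frac{9\pi}{16}(1+\log_2R)$ for all $\tau$.

The powers of $R$ thus arise from having to serve every list at once. The precise experiments must not be drowned out by many imprecise ones at $\tau=0$, and must not dominate the noise when $\tau$ is comparable to $R$.

## 7 Conclusions and outlook

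In the Gaussian hierarchical model with unequal errors, no internal rule and no product rule, as defined here, retains the asymptotic efficiency of the average proposed in Ref. [2]. In particular, no choice of hyper-prior for $\tau$ can both preserve that efficiency and keep the posterior mean between its sub-averages. The least worst-case variance ratio is of order $R^{1/2}$ for internal rules, $R^{1/4}$ for product rules, and $R^{1/4}\sqrt{\ln R}$ for homogeneous product rules, with an explicit rule attaining each order.

These results concern central values, independent measurements and large data sets. We have not determined the optimal constants. Small data sets and correlated errors also remain open.
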